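# A Short Proof of an Exponential Inequality for $\mathcal C_{1,\mathcal F}$-Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many time series and dynamic systems fail to be strong mixing but satisfy the covariance bound known as $\mathcal C_{1,\mathcal F}$-mixing. Yuan and Dette established a Bernstein-type inequality for such processes using Esseen's smoothing inequality, a concentration function estimate and a Cramér-type condition. We give a one-page proof that needs none of these and rests on the Fourier inversion of one fixed cutoff function. The result holds for arbitrary mixing rates and has a smaller remainder. We also show that one numerical constant in the original statement is incorrect, and we prove the statement with this constant corrected.

## 1. Introduction

Bernstein's inequality controls the deviation of an empirical mean in terms of the variance of its summands. This is essential in kernel smoothing and learning theory, where the variance often decreases with the sample size. Extensions to weakly dependent data have been derived by coupling and blocking (Dedecker and Prieur, 2004; Merlevède et al., 2011) and by cumulant bounds (Kallabis and Neumann, 2006). For the $\mathcal C$-mixing processes of Maume-Deschamps (2006), Hang and Steinwart (2017) estimated the Laplace transform recursively along sub-lattices.

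Yuan and Dette (2022) introduced the weaker concept of $\mathcal C_{1,\mathcal F}$-mixing, under which this recursion is no longer available. Their main theorem (Theorem 3.6 there) concerns geometrically mixing processes and states that
$$
\mathbb P\Big(\Big|\frac1n\sum_{k=1}^n h(Z_k)\Big|>t\Big)\le 2p_n\exp\Big(-\frac{nt^2}{p_n(\sigma_{\max}^2+At/3)}\Big)+\frac{C_\delta'+8\max_kE|h(Z_k)|}{n^{\delta-1}} \tag{1.1}
$$
for $n\ge N_0$, $t>0$ and $\delta>1$. Here $p_n=(b^{-1}\Theta_\delta\log_\nu n)^{1/\gamma}$, the constants $\Theta_\delta$ and $C'_\delta$ do not depend on $n$, and the remaining notation is explained below.

Their proof, the only one we are aware of, compares sub-lattice sums with independent sums in the Kolmogorov distance. Esseen's inequality then produces two additional problems. One is an anti-concentration term, which they handle by a concentration function inequality and a Cramér-type assumption. The other is a singularity at frequency zero, which they handle by a separate replacement argument.

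This paper makes three contributions. First, we observe that a tail bound does not require the Kolmogorov distance. It suffices to compare the expectations of one smooth, compactly supported function, and then neither problem arises. Second, this removes the Cramér-type assumption and gives an inequality for every sample size and mixing rate (Section 3.1). Third, we deduce (1.1) in Section 3.2. The value of $\Theta_\delta$ given by Yuan and Dette makes (1.1) false in general. We prove that one may either enlarge it by a constant factor, or keep it and use the usual Bernstein denominator.

The ingredients have a history. The sub-lattices and the estimate for characteristic functions in Step 1 are taken from Yuan and Dette, and the telescoping behind that estimate goes back to Volkonskii and Rozanov (1959). The idea that shifting the threshold makes anti-concentration unnecessary is familiar from smoothing inequalities for the Lévy distance (Zolotarev, 1971; see Bobkov, 2016). Step 3 contains the classical proof of Bernstein's inequality. All three steps are proved in full in the appendix.

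## 2. $\mathcal C_{1,\mathcal F}$-mixing processes

Let $(Z_k)_{k\in\mathbb N}$ take values in a measurable space $(\mathbf Z,\mathcal Z)$. Given a semi-norm $|\cdot|_{SN}$, let $\mathcal F$ be the class of measurable $f:\mathbf Z\to\mathbb R$ with $\|f\|_\infty+|f|_{SN}<\infty$.

**Definition 2.1** (Yuan and Dette). *The process is $\mathcal C_{1,\mathcal F}$-mixing with coefficients $C(p)$ if*
$$
|\mathrm{Cov}(Y,f(Z_{k+p}))|\le C(p)\,\|Y\|_\infty\big(\|f\|_\infty+|f|_{SN}\big) \tag{2.1}
$$
*for all $k,p\ge1$, all $f\in\mathcal F$ and all bounded real $\sigma(Z_1,\dots,Z_k)$-measurable $Y$. It is geometrically mixing of order $(\nu,b,\gamma)$ if $C(p)\le\nu^{-bp^\gamma}$, where $\nu>1$ and $b,\gamma>0$.*

Stationarity is not assumed.

## 3. Exponential Inequalities

For a function $h\in\mathcal F$, which may depend on $n$, we write
$$
W_k=h(Z_k),\qquad \overline W_n=\frac1n\sum_{k=1}^nW_k,\qquad \sigma^2=\frac1n\sum_{k=1}^nEW_k^2 .
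$$
Both parts of the following assumption are among the hypotheses of Yuan and Dette.

**Assumption 3.1.** *There are constants $A,C_B>0$ and $\eta_0\ge0$, independent of $n$, such that:*

*(A1) $|\cos(uh)|_{SN}\vee|\sin(uh)|_{SN}\le C_B|u|^{\eta_0}|h|_{SN}$ for all $u\in\mathbb R$.*

*(A2) $EW_k=0$ and $E|W_k|^r\le\frac12r!\,A^{r-2}EW_k^2$ for all $k\le n$ and all integers $r\ge3$.*

For the Lipschitz, Hölder and total variation semi-norms, (A1) holds with $C_B=\eta_0=1$, since sine and cosine are $1$-Lipschitz.

### 3.1 Arbitrary mixing rates

**Theorem 3.2.** *Let $(Z_k)_{k\in\mathbb N}$ be $\mathcal C_{1,\mathcal F}$-mixing, let Assumption 3.1 hold, and let $\theta\in(0,1)$. There is a constant $K$, depending only on $\theta$ and $\eta_0$, such that for all integers $n,p\ge1$ and all $t>0$,*
$$
\mathbb P(|\overline W_n|>t)\le 2p\exp\Big(-\frac{\theta^2nt^2}{2p(\sigma^2+At)}\Big)+Kn\,C(p)\big(1+C_BA^{-\eta_0}|h|_{SN}\big). \tag{3.1}
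$$

As in (1.1), the remainder does not depend on $t$.

### 3.2 Geometrically mixing processes

A choice of $p$ in (3.1) gives the main result.

**Theorem 3.3.** *Let $(Z_k)_{k\in\mathbb N}$ be geometrically $\mathcal C_{1,\mathcal F}$-mixing of order $(\nu,b,\gamma)$. Let Assumption 3.1 hold, let $|h|_{SN}\le n^B$ for some $B>0$, and fix $\rho>1$. There are constants $N_0$ and $K_1$, independent of $n,t,\delta$ and $\Theta$, such that the following holds for all $n\ge N_0$, $t>0$ and $\delta>1$, with $p_n=(b^{-1}\Theta\log_\nu n)^{1/\gamma}$.*

*(a) If $\Theta\ge\rho(B+\delta+1)$, then*
$$
\mathbb P(|\overline W_n|>t)\le 2p_n\exp\Big(-\frac{nt^2}{2p_n(\sigma^2+At)}\Big)+\frac{K_1}{n^{\delta}}. \tag{3.2}
$$

*(b) If $\Theta\ge6^\gamma\rho(B+\delta+1)$, then*
$$
\mathbb P(|\overline W_n|>t)\le 2p_n\exp\Big(-\frac{nt^2}{p_n(\sigma^2+At/3)}\Big)+\frac{K_1}{n^{\delta}}. \tag{3.3}
$$

We now compare this result with (1.1). There, $\sigma^2_{\max}$ is the largest of the average variances over the sub-lattices. Since $\sigma^2$ is a weighted mean of these averages, $\sigma^2\le\sigma_{\max}^2$. For identically distributed observations both equal $\mathrm{Var}(h(Z_1))$. The constants $C'_\delta$ are bounded away from zero, so $K_1n^{-\delta}\le C'_\delta n^{1-\delta}$ for large $n$, uniformly in $\delta$. Hence **(3.3) implies (1.1)**, for example with $\Theta_\delta=7^\gamma(B+\delta+1)$.

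Yuan and Dette assume in addition that, for a positive fraction of the indices $k$,
$$
|Ee^{\mathrm iuW_k}|\le1-\tau_n\qquad\text{for all }|u|\ge M_n, \tag{3.4}
$$
where $M_n\le n^\beta$ and $n\tau_n/(\log n)^{1+1/\gamma}\to\infty$. This excludes lattice-valued summands, such as those of an empirical distribution function. Theorem 3.3 has no such restriction.

The numerical value specified in their appendix is
$$
\Theta_\delta^*=B+2+(\eta_0+1)\big(\delta+(1\vee\beta)\big).
$$
Their formula for $C_\delta'$ is finite only if $\eta_0>0$. In that case $\Theta^*_\delta\ge\rho(B+\delta+1)$ for all $\delta>1$, with $\rho=1+\min\{2/B,\eta_0\}>1$. Thus (3.2) holds with their own $\Theta^*_\delta$, and (1.1) holds with $6^\gamma\Theta_\delta^*$.

Some correction of this kind is necessary. The last step of their proof uses Bernstein's inequality with the denominator $\sigma_{\max}^2+At/3$, whereas (A2) gives $2(\sigma_{\max}^2+At)$. The next result, which is not needed for the theorems above, shows that this affects the statement itself.

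**Proposition 3.4.** *There are a process and a fixed function $h$, satisfying (3.4) and the assumptions of Theorem 3.3, with the following property. For $\delta=5$, $\Theta_\delta=\Theta_\delta^*$ and any constant $C_\delta'$, inequality (1.1) fails for infinitely many $n$ and suitable $t=t_n$.*

## 4. Conclusions and Discussion

The exponential inequality for $\mathcal C_{1,\mathcal F}$-mixing processes follows from a telescoping identity, Fourier inversion and Markov's inequality. Smoothing costs a factor $\theta$ in the threshold, which the choice of the gap $p$ absorbs. Small thresholds, where smoothing would be expensive, are irrelevant because Bernstein's bound exceeds one there. This explains why the distribution of $h(Z_k)$ needs no regularity. In particular, applications to kernel density estimators no longer require a verification of (3.4), which Yuan and Dette carry out by estimating oscillatory integrals.

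## Appendix A. Proof of Main Results

For $j=1,\dots,p$, consider the sub-lattice $I_j=\{1\le k\le n:\ k\equiv j \pmod p\}$. Let $W_1',\dots,W_n'$ be independent, with $W_k'$ distributed as $W_k$, and put
$$
T_j=\sum_{k\in I_j}W_k,\qquad T_j'=\sum_{k\in I_j}W_k',\qquad v_j=\sum_{k\in I_j}EW_k^2,\qquad H=C_B|h|_{SN}.
$$
Empty sums are zero.

**Proof of Theorem 3.2.** If $\sigma=0$, the left side of (3.1) vanishes. If $nt\le pA$, the right side is at least $2e^{-1/2}>1$. We therefore assume $\sigma>0$ and $nt>pA$.

**Step 1 (characteristic functions).** Fix $j$ and $u\in\mathbb R$. List the variables $e^{\mathrm iuW_k}$, $k\in I_j$, in order of time as $\xi_1,\dots,\xi_m$. Then
$$
E\prod_{l=1}^m\xi_l-\prod_{l=1}^mE\xi_l=\sum_{l=2}^m\Big(E[\xi_1\cdots\xi_l]-E[\xi_1\cdots\xi_{l-1}]\,E\xi_l\Big)\prod_{r=l+1}^mE\xi_r .
$$
Splitting $\xi_1\cdots\xi_{l-1}$ and $\xi_l$ into real and imaginary parts decomposes each bracket into four real covariances at lag $p$. By (2.1) and (A1), each has modulus at most $C(p)(1+H|u|^{\eta_0})$. Since $|E\xi_r|\le1$, we obtain
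$$
\big|Ee^{\mathrm iuT_j}-Ee^{\mathrm iuT_j'}\big|\le4|I_j|\,C(p)\big(1+H|u|^{\eta_0}\big). \tag{A.1}
$$

**Step 2 (comparison of tails).** Fix a $C^\infty$ function $g$ with $\mathbf 1_{[-\theta,\theta]}\le g\le\mathbf 1_{[-1,1]}$. By Fourier inversion, $g(y)=\int e^{\mathrm iuy}\hat g(u)\,du$, where $\hat g$ is bounded and decays faster than any power. Hence
$$
K:=4\int|\hat g(u)|\big(1+|2u|^{\eta_0}\big)\,du<\infty .
$$
For every $x\ge A/2$, Fubini's theorem and (A.1) give
$$
\begin{aligned}
\mathbb P(|T_j|>x)-\mathbb P(|T_j'|>\theta x)&\le Eg(T_j'/x)-Eg(T_j/x)\\
&\le\int|\hat g(u)|\,\big|Ee^{\mathrm iuT_j'/x}-Ee^{\mathrm iuT_j/x}\big|\,du\\
&\le K|I_j|\,C(p)\big(1+HA^{-\eta_0}\big).
\end{aligned}\tag{A.2}
$$

**Step 3 (the independent sums).** Let $\lambda=\theta t/(\sigma^2+\theta At)$, so that $\lambda A<1$ and $\lambda/(1-\lambda A)=\theta t/\sigma^2$. Expanding the exponential and using (A2) yields
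$$
Ee^{\pm\lambda W_k}\le1+\frac{\lambda^2EW_k^2}{2(1-\lambda A)}\le\exp\Big(\frac{\lambda\theta t\,EW_k^2}{2\sigma^2}\Big).
$$
Define the thresholds $x_j=\frac t2\big(v_j/\sigma^2+n/p\big)$. They satisfy $x_j\ge A/2$ and $\sum_jx_j=nt$. By independence and Markov's inequality,
$$
\mathbb P(|T_j'|>\theta x_j)\le2\exp\Big(\frac{\lambda\theta tv_j}{2\sigma^2}-\lambda\theta x_j\Big)=2\exp\Big(-\frac{\lambda\theta nt}{2p}\Big)\le2\exp\Big(-\frac{\theta^2nt^2}{2p(\sigma^2+At)}\Big). \tag{A.3}
$$
Finally, $\mathbb P(|\overline W_n|>t)\le\sum_{j=1}^p\mathbb P(|T_j|>x_j)$. Inserting (A.2) and (A.3), and using $\sum_j|I_j|=n$, proves (3.1). $\Box$

**Proof of Theorem 3.3.** Choose $\theta\in(0,1)$ with $\theta^2\rho^{1/\gamma}>1$, and put
$$
q=\big(b^{-1}(B+\delta+1)\log_\nu n\big)^{1/\gamma},\qquad p=\lceil q\rceil .
$$
Since $q\ge(b^{-1}\log_\nu n)^{1/\gamma}\to\infty$, there is an $N_0$, independent of $\delta$ and $\Theta$, such that $p\le\theta^2\rho^{1/\gamma}q\le\theta^2p_n$ for $n\ge N_0$. Moreover, $C(p)\le n^{-(B+\delta+1)}$. Thus (3.1) gives (a) with $K_1=K(1+C_BA^{-\eta_0})$.

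For (b), apply (a) with $\Theta/6^\gamma$. This replaces $p_n$ by $p_n/6$, and $2(p_n/6)(\sigma^2+At)\le p_n(\sigma^2+At/3)$. $\Box$

## Appendix B. Proof of Proposition 3.4

Let $U_1,U_2,\dots$ be independent and uniform on $\mathbf Z=[-1,1]$. Let $L$ be a positive integer-valued variable, independent of them, with $\mathbb P(L>p)=2^{-p^{10}}$ for $p=0,1,\dots$. Define
$$
Z_k=U_{\lceil k/L\rceil},\qquad h(z)=z,\qquad|\cdot|_{SN}=0 .
$$

**Step 1 (the assumptions).** Given $L$, the variable $Z_{k+p}$ is uniform, and it is independent of $Z_1,\dots,Z_k$ if $L\le p$. For $Y$ and $f$ as in (2.1), it follows that
$$
|\mathrm{Cov}(Y,f(Z_{k+p}))|\le\mathbb P(L>p)\,\|Y\|_\infty E|f(U_1)-Ef(U_1)|\le2^{-p^{10}}\|Y\|_\infty\|f\|_\infty .
$$
The process is therefore geometrically mixing of order $(2,1,10)$. The other assumptions hold with $A=B=C_B=\eta_0=1$. Since $Ee^{\mathrm iuW_k}=\sin(u)/u$, condition (3.4) holds for $n\geq2$ with $\tau_n=1/2$, $M_n=n$ and $\beta=1$. Hence $\Theta_5^*=15$ and $\sigma^2_{\max}=\sigma^2=1/3$.

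**Step 2 (the two sides of (1.1)).** We use Cramér's theorem on moderate deviations in the following form (Petrov, 1975, Chapter VIII). For bounded, centered iid variables with variance $\sigma^2>0$, if $x\to\infty$ and $x=o(\sqrt m)$, then
$$
\log\mathbb P\big(|U_1+\dots+U_m|>\sigma x\sqrt m\big)\sim-x^2/2 .
$$
Let $\ell\to\infty$ through powers of two, and set
$$
n=2^{\ell^{10}},\qquad m=n/\ell,\qquad x=2\sqrt{\log n},\qquad t=\sigma x/\sqrt m .
$$
The event $\{L=\ell\}$ has probability at least $1/n$, and on it $\overline W_n=(U_1+\dots+U_m)/m$. The left side of (1.1) is thus at least $n^{-3+o(1)}$.

On the other hand, $p_n=15^{1/10}\ell$ and $t\to0$. The right side is therefore $n^{-c+o(1)}+O(n^{-4})$, where $c=4\cdot15^{-1/10}$. Since $(4/3)^{10}>15$, we have $c>3$, and (1.1) fails for all large $\ell$. $\Box$
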